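\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\w}[1]{\mathtt{#1}}
\title{51 Additions per Recursive Step for Rank-23 $3\times3$\\
Matrix Multiplication: A Short Proof by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sidebottom (arXiv:2611.12907) gave a rank-23 scheme for $3\times3$
matrix multiplication that is valid over every ring and costs $51$
additions per recursive step in the alternative-basis model.  He also
showed that $51$ is optimal within the scheme's equivalence class, over
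$\F_2$ and hence over $\Z$ with unimodular basis changes.  Both parts
were established by computer.  We give a short proof of both, for the
same scheme, by hand.  The scheme is the $15$-product identity of
Hopcroft and Kerr with one factor altered, together with three inner
products, one of which reuses a product.  Correctness and the count
$12+13+26$ can be read off from this description.  Optimality follows
from a connectivity lemma, applied to four graphs with at most four
vertices each.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bilinear scheme of rank $r$ forms $r$ products, each a linear form in
$A$ times a linear form in $B$, and recovers $C=AB$ linearly from them.
For $3\times3$ matrices Laderman~\cite{Laderman76} reached $r=23$, which
is now known to be the minimum over $\F_2$ and over $\Z$~\cite{TRR26}.
Schemes of this rank differ in how many additions they need, and there
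are two usual ways to count these.

\paragraph{The flat model.}  Here the matrices are kept in their
ordinary coordinates.  The most recent counts are Sun's
$56$~\cite{Sun26} and the $55$ found by Sidebottom~\cite{Sidebottom55}
and by Karunaratne and Idamekorala~\cite{KI26}.

\paragraph{The alternative-basis model.}  Following Karstadt and
Schwartz~\cite{KS20}, one may first choose new coordinates for $A$, $B$
and $C$.  The conversions are not charged, because over a whole
recursion on $n\times n$ matrices they cost only $O(n^2\log n)$.
Nielsen~\cite{Nielsen26} obtained $52$ additions per step, and Stapleton
and Perminov~\cite{SP26} were the first to post $51$.
Sidebottom~\cite{Sidebottom51} reached $51$ on an inequivalent scheme
and proved a matching lower bound for its class.  This is the theorem we
reprove; its terms are defined in Section~\ref{sec:model}.

\begin{theorem}[Sidebottom]\label{thm:main}
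There is a rank-23 scheme $\Sigma$ with integer coefficients such that:
\begin{enumerate}
\item[(a)] in suitable unimodular bases, $\Sigma$ multiplies $3\times3$
  matrices over any ring, commutative or not, with $12+13+26=51$
  additions;
\item[(b)] every scheme over $\F_2$ equivalent to $\Sigma\bmod2$ needs
  at least $51$ additions, whatever the bases.  So does every integer
  scheme that reduces to such a scheme, in all unimodular bases.
\end{enumerate}
\end{theorem}

Correctness is established in~\cite{SP26} by expanding $729$
coefficients, and in~\cite{Sidebottom51} by a Lean check of a program
found by search.  The lower bound for $\Sigma$ in~\cite{Sidebottom51} is
an exhaustive search over bases and intermediate values.  The closest
predecessor of our argument is Appendix~B of that paper, which treats
the Stapleton--Perminov class by counting triples of forms with sum
zero.  It leaves to the computer the triple counts, a scan of $512$
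candidate vectors, and five exceptional cases.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A derivation of the scheme} (Section~\ref{sec:result}).
  We obtain $\Sigma$ from one symmetric identity whose proof takes two
  lines.  The rank arises as $15+9-1$ and the addition count as $36+15$.
  Appendix~\ref{app:same} identifies $\Sigma$ with Sidebottom's scheme,
  whose class he labels \texttt{i12w211c23fg}.
\item \textbf{A local lower bound} (Sections~\ref{sec:method}
  and~\ref{sec:optimal}).  Instead of counting all triples, we look only
  at the few forms that contain one chosen variable.  The same lemma
  also settles the Stapleton--Perminov class by hand
  (Appendix~\ref{app:sp}).
\end{enumerate}

The symmetric identity is the construction of Hopcroft and
Kerr~\cite{HK71} in transposed form; its symmetries were studied by
Burichenko~\cite{Burichenko15}.  In a similar spirit to ours,
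Sedoglavic~\cite{Sedoglavic17} derived Laderman's scheme from
Strassen's.  Bounding a cost by the number of distinct forms plus the
number of unavoidable extra values is the approach
of~\cite{Sun26,KI26,Sidebottom55,Sidebottom51}.  Our lemma rests on the
fact that all linear relations among the values of a program follow from
three-term ones, a property called formality in the theory of hyperplane
arrangements~\cite{Falk00}.

The proof of Theorem~\ref{thm:main} uses no outside result and neither
appendix.  We do not revisit the other results of~\cite{Sidebottom51},
such as the database sweep, the classes of cost $52$ and the conversion
costs.  Our bases are chosen for a short proof rather than for cheap
conversions.

\section{The cost model}\label{sec:model}

Write a scheme as $C=\sum_{m=1}^{23}U_m(A)\,V_m(B)\,W_m$, where $U_m$
and $V_m$ are linear forms and $W_m$ is a coefficient matrix.  After
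choosing coordinates for $A$, $B$ and $C$, we run three linear programs.
One computes the $U_m$, one computes the $V_m$, and one computes the
coordinates of $C$ from the $23$ products.  Each binary sum or difference
counts as one addition; copying and negation are free.  Over $\Z$ the
coordinate changes must be \emph{unimodular}, that is, invertible over
$\Z$.  Such an algorithm makes sense over every ring, and it reduces
mod~$2$ to an algorithm of no greater cost.  So it suffices to prove
lower bounds over $\F_2$.

The \emph{legs} of a scheme are the sets $T_A=\{U_m\}$, $T_B=\{V_m\}$
and $T_C=\{W_m\}$, taken mod~$2$ as subsets of $\F_2^9$.  A \emph{chain}
with $n$ additions is a list consisting of a basis of $\F_2^9$ followed
by $n$ entries, each the sum of two earlier entries.  Let $\ell(T)$ be
the least $n$ for which some chain contains $T$.  Clearly $\ell$ is
invariant under invertible linear maps.

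Two schemes over $\F_2$ are \emph{equivalent} if they differ by
reordering the products and by the symmetries of matrix
multiplication~\cite{HKS21}.  These are generated by the sandwiches
$(A,B)\mapsto(LAM,M^{-1}BN)$ with $L,M,N$ invertible, the cyclic shift
of the three tensor factors, and transposition.  Each of them permutes
the legs and applies an invertible linear map to each leg.  Hence the
bound in the next proposition is constant on an equivalence class.  The
proposition is the standard transposition
principle~\cite[Ch.~13]{BCS97}.

\begin{proposition}[transposition]\label{prop:transpose}
A rank-23 scheme over $\F_2$ with all $W_m\ne0$ needs at least
$\ell(T_A)+\ell(T_B)+\ell(T_C)+14$ additions, in any bases.
\end{proposition}

\begin{proof}
The input programs are chains containing $T_A$ and $T_B$.  Suppose the
output program has $n$ additions, none of them unused.  Its circuit has
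$23+n$ nodes and $2n+9$ wires, counting nine output wires, and every
node has an outgoing wire.  Place on the output wires the nine basis
matrices in which $C$ is expressed, and run the circuit backwards,
giving each node the sum of the values on its outgoing wires.  Summing
over paths shows that the $m$th product node receives $W_m$.  A node
with $p$ outgoing wires uses $p-1$ additions, so
$\ell(T_C)\le(2n+9)-(23+n)=n-14$.
\end{proof}

\section{Free-basis lower bounds}\label{sec:method}

Write the vectors of $\F_2^9$ as sums of nine fixed variables, which
need not be the starting basis of the chain under discussion.  For a
chain and a variable $\xi$, let $\Gamma_\xi$ be the following graph.
Its vertices are the entries of the chain that contain $\xi$, and two of
them are adjacent if their sum is also an entry.

\begin{lemma}[connectivity]\label{lem:connect}
Let $v,v'$ be vertices of $\Gamma_\xi$.  If $v+v'$ is a sum of entries
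not containing $\xi$, then $v$ and $v'$ are joined by a path in
$\Gamma_\xi$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the $\F_2$-valued indicator function of the component
of $v$.  Among three entries $p$, $q$, $p+q$, either none contains
$\xi$, or exactly two do and those two are equal or adjacent.  In both
cases $\varphi(p+q)=\varphi(p)+\varphi(q)$.  By induction along the
chain, $\varphi$ agrees on all entries with the linear functional that
has the same values on the starting basis.  This functional vanishes on
the entries not containing $\xi$, hence on $v+v'$.  So
$\varphi(v')=\varphi(v)=1$.
\end{proof}

\section{The 51-addition scheme}\label{sec:result}

In a formula that uses $i$, $j$ and $k$, these are $1,2,3$ in some
order.  Matrix entries lie in an arbitrary ring, and factors from $A$
always stay on the left.

\begin{lemma}[Hopcroft--Kerr identity]\label{lem:hk}
Let $X$ be a $3\times3$ matrix in which every row has sum zero.  Form
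the $6+3+6$ products
\[
P_{ij}=a_{ij}(x_{ij}-x_{jj}),\qquad
Q_k=(a_{ij}+a_{ji})(x_{ij}+x_{ji}),\qquad
S_{ik}=(a_{ii}+a_{ik}-a_{ji})\,x_{ik},
\]
and put
\begin{equation}\label{eq:DE}
D_k=P_{ij}+P_{ji}-Q_k,\qquad E_{ik}=D_k+S_{ik}-P_{ik}.
\end{equation}
Then $E_{ik}=(AX)_{ik}$ for all $i\ne k$.
\end{lemma}

\begin{proof}
We have
$D_k=-a_{ij}(x_{jj}+x_{ji})-a_{ji}(x_{ii}+x_{ij})
=a_{ij}x_{jk}+a_{ji}x_{ik}$.
Now add $S_{ik}-P_{ik}=a_{ii}x_{ik}+a_{ik}x_{kk}-a_{ji}x_{ik}$.
\end{proof}

The lemma yields two columns of $C$ with $15$ products, and the last
column would ordinarily take nine more.  We choose $X$ so that one of
those nine is already available.  Write the third column of $B$ as
$(z+t,\ z,\ z+u)^{\top}$, which defines $z$, $t$ and $u$, and set
\[
X=\begin{pmatrix}
b_{11}+t & b_{12}-t & -b_{11}-b_{12}\\
b_{21} & b_{22} & -b_{21}-b_{22}\\
b_{31} & b_{32} & -b_{31}-b_{32}
\end{pmatrix}.
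\]
We also use an auxiliary fourth row $a_{4l}=a_{1l}-a_{3l}$, and the row
sums $r_p=a_{p1}+a_{p2}+a_{p3}$ for $p=1,\dots,4$.

\paragraph{The first two columns.}  Row $i$ of $AX$ is
$(c_{i1}+a_{i1}t,\ c_{i2}-a_{i1}t,\ -c_{i1}-c_{i2})$.  Take the products
of Lemma~\ref{lem:hk} with one alteration,
\[
P_{31}=a_{31}(x_{31}-x_{11}+t),
\]
and keep the formulas~\eqref{eq:DE}.  The alteration adds $a_{31}t$ to
$E_{12}$ and $E_{32}$, through $D_2$, and subtracts it from $E_{31}$.
With the two new products $F_p=a_{p1}t$ for $p=2,4$, we get
\begin{equation}\label{eq:six}
\begin{aligned}
c_{12}&=E_{12}+F_4, &\qquad c_{32}&=E_{32}, &\qquad -c_{11}-c_{12}&=E_{13},\\
c_{21}&=E_{21}-F_2, & c_{31}&=E_{31}, & -c_{21}-c_{22}&=E_{23}.
\end{aligned}
\end{equation}

\paragraph{The third column.}  The last six products are
\[
G_p=r_pz,\quad H_p=a_{p3}u\quad(p=2,4),\qquad
G_1=r_1(x_{12}-z),\quad H_1=a_{13}(x_{32}-x_{12}-u).
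\]
Multiply rows $2$ and $4$ by the third column of $B$.  Multiply row $1$
by the second column minus the third, which is
$(x_{12}-z,\ x_{22}-z,\ x_{32}-z-u)^{\top}$.  This gives
\begin{equation}\label{eq:three}
\begin{gathered}
c_{23}=F_2+G_2+H_2,\qquad c_{13}-c_{33}=F_4+G_4+H_4,\\
c_{12}-c_{13}=G_1-P_{12}+H_1,
\end{gathered}
\end{equation}
where $P_{12}=a_{12}(x_{12}-x_{22})$ is the reused product.  These
$15+2+6=23$ products form the scheme $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
As coordinates of $A$ take its six off-diagonal entries and
$r_1,r_2,r_3$.  For $B$ take the six off-diagonal entries of $X$ and
$z,t,u$.  For $C$ take the nine left-hand sides of~\eqref{eq:six}
and~\eqref{eq:three}.  In each case the matrix entries can be recovered
by additions and subtractions, so the bases are unimodular.

On the $A$ side, compute the three forms $q_k=a_{ij}+a_{ji}$, the six
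left factors $s_{ik}=r_i-q_k$ of the $S_{ik}$, and
\[
r_4=r_1-r_3,\qquad a_{41}=s_{12}-a_{12},\qquad a_{43}=a_{32}-s_{32}.
\]
This takes $9+3=12$ additions.

On the $B$ side, compute the three forms $y_k=x_{ij}+x_{ji}$ and the six
forms $x_{ij}-x_{jj}=y_k+x_{jk}$.  The right factors of $P_{31}$, $G_1$
and $H_1$ need one, one and two more additions.  The total is $9+4=13$.

On the output side, \eqref{eq:DE} takes $18$ additions, \eqref{eq:six}
takes two and \eqref{eq:three} takes six.  The total is $26$.
\end{proof}

\section{Optimality for the class}\label{sec:optimal}

We now work mod~$2$, with the coordinates just chosen as variables.  For
the output leg, let $e_{ik}$ be the basis vector belonging to the output
that contains $E_{ik}$, and $f_p$ the one belonging to the output that
contains $G_p$.  Then $W_m$ is the sum of the basis vectors of the
outputs in which the $m$th product occurs.  Put $d_k=e_{ik}+e_{jk}$.
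Section~\ref{sec:result} gives the following legs.

\begin{center}
\begin{tabular}{llll}
\toprule
product & $T_A$ & $T_B$ & $T_C$\\
\midrule
$S_{ik}$ & $r_i+q_k$ & $x_{ik}$ & $e_{ik}$\\
$Q_k$ & $q_k$ & $y_k$ & $d_k$\\
$P_{ij}$ & $a_{ij}$ & $y_k+x_{jk}$ (plus $t$ for $P_{31}$)
  & $d_k+e_{ij}$ (plus $f_1$ for $P_{12}$)\\
$F_2$ & $a_{21}$ & $t$ & $f_2+e_{21}$\\
$F_4$ & $r_1+q_2+a_{12}$ & $t$ & $f_4+e_{12}$\\
$G_1$ & $r_1$ & $x_{12}+z$ & $f_1$\\
$G_2$ & $r_2$ & $z$ & $f_2$\\
$G_4$ & $r_1+r_3$ & $z$ & $f_4$\\
$H_1$ & $a_{13}$ & $x_{12}+x_{32}+u$ & $f_1$\\
$H_2$ & $a_{23}$ & $u$ & $f_2$\\
$H_4$ & $r_3+q_2+a_{32}$ & $u$ & $f_4$\\
\bottomrule
\end{tabular}
\end{center}

In each leg the first three lines give $15$ distinct nonzero vectors,
and the other lines give five more.  Call a nonzero entry of a chain a
\emph{helper} if it lies outside the leg.  A chain containing the leg
has at least $20-9=11$ additions, plus one for each helper.

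\begin{proposition}[leg minima]\label{prop:legs}
$\ell(T_A)=12$, $\ell(T_B)=13$ and $\ell(T_C)=12$.
\end{proposition}

\begin{proof}
The upper bounds come from Section~\ref{sec:result}, with the output
program reversed as in Proposition~\ref{prop:transpose}.  For the lower
bounds we show that $T_A$ and $T_C$ need a helper and $T_B$ needs two.

\emph{Leg $A$.}  With no helper, the vertices of $\Gamma_{r_3}$ are
\[
r_3+q_1,\qquad r_3+q_2,\qquad r_3+q_2+a_{32},\qquad r_3+r_1.
\]
Since $q_1$ and $q_2$ are entries, Lemma~\ref{lem:connect} joins the
first two by a path.  But the first is isolated, because none of
$q_1+q_2$, $q_1+q_2+a_{32}$ and $q_1+r_1$ lies in $T_A$.

\emph{Leg $C$.}  With no helper, the vertices of $\Gamma_{f_1}$ are
$f_1$ and $f_1+d_3+e_{12}$.  Since $d_3$ and $e_{12}$ are entries, the
lemma makes these two vertices adjacent.  But $d_3+e_{12}\notin T_C$.

\emph{Leg $B$.}  Put $g=y_2+x_{12}$ and $g'=x_{12}+x_{32}$.  These
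vectors are distinct, neither lies in $T_B$, and each is a sum of two
members of $T_B$ free of $t$ and $u$.  The only members containing $t$
are $t$ and $t+g$.  The only members containing $u$ are $u$ and $u+g'$.

Suppose there is at most one helper.  The lemma gives a path from $t$ to
$t+g$ in $\Gamma_t$.  So there is a helper $h$, and either $h=g$, or $h$
contains $t$ and is adjacent to both $t$ and $t+g$.  Likewise, either
$h=g'$ or $h$ contains $u$.  Only the two second alternatives are
compatible.  Therefore $h+t$ and $h+t+g$ are two entries that contain
$u$ and differ from $h$.  They must be $u$ and $u+g'$ in some order, and
adding them gives $g=g'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Section~\ref{sec:model} and Proposition~\ref{prop:legs}, every scheme
in question needs at least $12+13+12+14=51$ additions.
\end{proof}

\section{Open problems}\label{sec:open}

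(1)~Our lower bound applies to one class at a time.  It does not decide
whether some rank-23 scheme has per-step cost $50$, a question raised
in~\cite{Sidebottom51}.  (2)~The four classes of cost $51$ listed there
have the same rank invariants.  Do all four arise from
Lemma~\ref{lem:hk} by reusing one product?

\appendix

\section{Identification with Sidebottom's scheme}\label{app:same}

Let $\alpha,\beta$ be the inputs and $\gamma$ the output of the program
in~\cite[Appendix~A]{Sidebottom51}, with indices starting from $1$.
Apply the unimodular sandwich $A=L\alpha M$, $B=M^{-1}\beta N$,
$C=L\gamma N$, where
\[
L=\begin{pmatrix}-1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
M=\begin{pmatrix}0&0&-1\\1&0&0\\0&1&0\end{pmatrix},\qquad
N=\begin{pmatrix}-1&1&1\\0&0&-1\\1&0&0\end{pmatrix}.
\]
In the variable names of that program, $z=-\w{bw7}$, $t=\w{bw9}$,
$u=-\w{bw12}$, and
\[
A=\begin{pmatrix}
-\alpha_{12}&-\alpha_{13}&\alpha_{11}\\
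\alpha_{22}&\alpha_{23}&-\alpha_{21}\\
\alpha_{32}&\alpha_{33}&-\alpha_{31}
\end{pmatrix},\qquad
X=\begin{pmatrix}
\beta_{23}-\w{bw6}&\w{bw6}&-\beta_{23}\\
\beta_{33}-\beta_{31}&\beta_{31}&-\beta_{33}\\
\beta_{11}-\beta_{13}&-\beta_{11}&\beta_{13}
\end{pmatrix}.
\]
Substitution turns our products into his products $m_1,\dots,m_{23}$:
\[
\begin{array}{cccccccc}
P_{12}&P_{13}&P_{21}&P_{23}&P_{31}&P_{32}&F_2&F_4\\
-m_{20}&-m_7&-m_{17}&m_8&m_{12}&-m_{19}&m_{11}&-m_{10}\\[6pt]
S_{12}&S_{13}&S_{21}&S_{23}&S_{31}&S_{32}&G_1&H_1\\
-m_{15}&m_{16}&-m_{18}&m_{23}&m_9&m_3&m_{13}&-m_4\\[6pt]
Q_1&Q_2&Q_3&G_2&G_4&H_2&H_4&\\
m_2&m_1&m_{14}&-m_{21}&-m_{22}&m_5&-m_6&
\end{array}
\]
As formal combinations of $m_1,\dots,m_{23}$, the right-hand sides
of~\eqref{eq:six} and~\eqref{eq:three} become, in order,
\begin{gather*}
-\gamma_{11},\quad \gamma_{31},\quad \gamma_{13},\quad
\gamma_{23}-\gamma_{21},\quad \gamma_{33}-\gamma_{31},\quad -\gamma_{23},\\
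\gamma_{21}-\gamma_{22},\quad
\gamma_{12}+\gamma_{32}-\gamma_{11}-\gamma_{31},\quad -\gamma_{12}.
\end{gather*}
These are the left-hand sides evaluated at $C=L\gamma N$.  So the output
coefficients agree too, and the two schemes differ only by this
sandwich, by signs and by the order of the products.

\section{The Stapleton--Perminov class}\label{app:sp}

Lemma~\ref{lem:connect} also gives the lower bound
of~\cite[Appendix~B]{Sidebottom51}: Theorem~\ref{thm:main}(b) holds with
the scheme of~\cite{SP26} in place of $\Sigma$.  We read its legs from
the listing in~\cite[Appendix~A]{SP26}, using the indices $0,\dots,8$ of
its inputs $a,b$ and its outputs $z$.  A string of digits denotes the
sum of the variables with those indices.

\begin{center}\small
\begin{tabular}{ll}
\toprule
$T_A$ & \texttt{0 1 3 4 5 6 7 12 45 58 68 036 128 568 0268 1268 1278 3568 02368 023568}\\
$T_B$ & \texttt{0 1 3 4 5 7 02 06 12 58 67 68 067 258 0167 1258 1267 3568 12578 124578}\\
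$T_C$ & \texttt{0 1 2 3 4 5 6 7 8 02 012 0127 0128 0236 0258 01258 01267 012367 012458 0123467}\\
\bottomrule
\end{tabular}
\end{center}

Each leg has $20$ members.  We use the variable $\w0$ for $T_A$ and the
variable $\w3$ for the other two legs.  In each case the members without
that variable span the other eight variables, so the lemma says that the
whole graph is connected.

Suppose there is no helper.  For $T_B$ the graph consists of $\w3$ and
$\w{3568}$, which are not adjacent.  For $T_C$ the vertex $\w{0236}$ is
isolated, since its sums with the other three vertices are $\w{026}$,
$\w{17}$ and $\w{147}$.  Hence $\ell(T_B),\ell(T_C)\ge12$.

For $T_A$, split the members containing the variable $\w0$ into three
parts:
\[
\{\w0\},\qquad\{\w{036}\},\qquad\{\w{0268},\w{02368},\w{023568}\}.
\]
The seven sums across parts are $\w{36}$, $\w{268}$, $\w{2368}$,
$\w{23568}$, $\w{238}$, $\w{28}$ and $\w{258}$.  They are distinct and
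lie outside $T_A$.  So a helper is needed, and one without the variable
$\w0$ creates at most one edge between parts.  A sole helper $h$ must
therefore be a vertex with a neighbor in every part.  One of the members
$h+\w0$ and $h+\w{036}$ contains $\w3$ but not $\w0$, so it is $\w3$ or
$\w{3568}$.  Thus $h$ contains neither $\w1$ nor $\w2$.  Its sum with a
vertex of the third part then contains $\w2$ but neither $\w0$ nor
$\w1$, and $T_A$ has no such member.  Hence $\ell(T_A)\ge13$, and
Proposition~\ref{prop:transpose} gives the bound $13+12+12+14=51$.

\end{document}
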